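# Queued Doubly Robust Estimation for Debiasing Post-Click Conversion Rate Prediction: Fixed Batch Sizes and the Sharp Asymptotic Cost of Replay Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-Click Conversion Rate (CVR) models are learned from clicked events but deployed on all events. Doubly robust (DR) estimators correct this selection bias with inverse propensity weights, which are very large when clicks are sparse. The Batch-Adaptive DR (BADR) estimator of Pan et al. normalizes the weights within each batch of size $b$. This leaves an $O(1/b)$ bias remainder that more data do not remove. We propose a Queued DR (QDR) estimator, which stores at most $m$ clicked events and spreads their weights over later batches. Its weights total at most $1+O(m^{-7/3})$ in every batch, for all propensity scores. Suppose that $N$ events arrive in uniformly random order, clicks are independent, the learned models are fixed, and the imputation residuals are bounded. Then the bias remainder of QDR is $O(N^{-1}\log N)$ for every $b,m\ge1$. Its leading variance exceeds that of full-data self-normalization by at most $\pi^2/m^2+O(m^{-7/3})$ times the second moment of the weighted, centered residuals. This coefficient does not depend on the propensity scores, although the remainders that vanish with $N$ do. We also prove that, as $m\to\infty$, the constant $\pi^2$ is minimax optimal among schemes with memory $m$ whose weights are nonnegative, independent of the labels, and total at most $1+o(1/m)$ per batch.

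CCS Concepts: • **Information systems** → **Recommender systems**

Additional Key Words and Phrases: Post-Click Conversion Rate, Doubly Robust Learning, Self-Normalization, Replay Memory, Minimax Optimality

## 1 Introduction

The **Post-Click Conversion Rate (CVR)** measures how likely a click is to lead to a conversion. Its labels are revealed only by clicks, and users click selectively. The average loss on clicked events is therefore a biased estimate of the loss on all events.

**Doubly Robust (DR)** learning [21] imputes the missing errors and corrects the imputation with inverse propensity weights. Under sparse clicks, a single weight can dominate a training batch. Pan et al. [14] address this with the **Batch-Adaptive DR (BADR)** estimator, which divides by the total weight in the batch. Their main theorem gives its bias up to a remainder $O(1/b)$, where $b$ is the batch size. Double robustness is thus obtained only as $b\to\infty$.

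At a fixed batch size, such a bias is unavoidable unless events are carried between batches (Section 3.1). The closest method that does so is BR-SNIS [7], which carries one resampled observation forward. Its bias vanishes as batches accumulate, but the second-order term of its error bound grows with the largest weight. Under sparse clicks, its mean squared error can be about four times that of full-data self-normalization (Section 3.5). This raises the question of how much variance bounded batch weights must cost when $m$ events can be carried.

We answer this question with the **Queued DR (QDR)** estimator. QDR treats the weight of a click as a credit that is paid out at a bounded rate. It scales each credit by a gain chosen before the event is read. The gain comes from a queue whose long-run gain distribution is the same for all propensity scores.

Our results assume independent clicks, a uniformly random order of the $N$ events, fixed learned models, and bounded imputation residuals. The contributions are the following.

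- **Bias.** For every batch size and every $m\ge1$, QDR replaces the remainder $O(1/b)$ by $O(N^{-1}\log N)$. Its weights total at most $1+O(m^{-7/3})$ per batch (Theorem 3.5).
- **Variance.** Let $V/N$ be the leading variance of full-data self-normalization, and let $S$ be the second moment of the weighted, centered residuals. The leading variance of QDR is at most $(V+\gamma_mS)/N$, where $\gamma_m\le\pi^2/m^2+O(m^{-7/3})$ depends on $m$ alone (Theorem 3.6).
- **Optimality.** As $m\to\infty$, no scheme with memory $m$ and nonnegative, label-independent weights totaling at most $1+o(1/m)$ per batch improves on the constant $\pi^2$ in the worst case (Theorem 3.8).

The constants in the remainders that vanish with $N$ depend on $m$ and, polynomially, on the scale of the inverse propensity weights. The article is theoretical and reports no experiments.

## 2 Preliminaries

This section sets out the estimation problem, recalls the existing estimators, and defines the class of schemes that we study.

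### 2.1 Problem Formulation

Let $\mathcal D$ be a set of $N\ge2$ user–item pairs, and write $\langle\varphi\rangle=N^{-1}\sum_{(u,i)\in\mathcal D}\varphi_{u,i}$. A CVR model has error $e_{u,i}$ on the pair $(u,i)$. The target is
$$\mathcal L_{ideal}=\langle e\rangle .$$
The error is observed when the click indicator $o_{u,i}$ equals one. These indicators are independent, with means $p_{u,i}\in(0,1]$.

As in [14], the learned propensity scores $\hat p_{u,i}\in(0,1]$ and the imputed errors $\hat e_{u,i}$ are treated as fixed. The residual $\delta=e-\hat e$ satisfies $|\delta_{u,i}|\le M$.

The pairs arrive in a uniformly random order, independent of the clicks. A subscript $t$ refers to the pair in position $t$. Consecutive groups of $b$ positions form the batches $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$, where $N=Kb$. Define
$$\mu=\langle p/\hat p\rangle,\qquad \bar\delta=\langle p\delta/\hat p\rangle/\mu,\qquad h=\delta-\bar\delta,\qquad \beta=\bar\delta-\langle\delta\rangle,$$
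$$V=\frac{\langle p(1-p)h^2/\hat p^2\rangle}{\mu^2},\qquad S=\frac{\langle p\,h^2/\hat p^2\rangle}{\mu^2},\qquad B=\max\Big\{\mu,\frac1{\mu\min\hat p}\Big\}.$$
Note that $B\ge\max\{1,1/\mu\}$. Also $(1-\max p)S\le V\le S$, so $V$ and $S$ nearly agree when all click probabilities are small.

### 2.2 Existing Estimators

*2.2.1 DR Estimator.* The DR estimator [21] is $\langle\hat e+o\delta/\hat p\rangle$. It is unbiased if $\hat p=p$ or $\hat e=e$. One click contributes weight $1/(b\hat p_t)$ to its batch.

*2.2.2 BADR Estimator.* We compare with the batch-normalized estimator
$$\frac1K\sum_{k=1}^K\Bigg[\frac1b\sum_{t\in\mathcal D^{(k)}}\hat e_t+\frac{\sum_{t\in\mathcal D^{(k)}}o_t\delta_t/\hat p_t}{\sum_{t\in\mathcal D^{(k)}}o_t/\hat p_t}\Bigg],\qquad 0/0:=0. \tag{1}$$
Theorems 3.1 and 3.2 of [14] express bias and variance through the batchwise analogues of $\beta$ and $V$, with remainders $O(1/b)$ and $O(1/b^2)$. If all data form one batch, their leading terms are $|\beta|$ and $V/N$.

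The estimator printed in [14] also divides the imputed sum by $\sum o_t/\hat p_t$. That version does not satisfy the stated bias formula. For $\hat e=e\equiv1$ and constant $\hat p=2p$, it tends to $2$ as $b\to\infty$. We therefore use (1), whose leading terms are the stated ones.

### 2.3 Replay Schemes

An **$(m,\varepsilon)$-replay scheme** starts with an empty memory and reads the batches in order. After batch $k$, it assigns weights $\alpha_{k,t}\ge0$ to clicked pairs in that batch or in memory, subject to
$$\sum_t\alpha_{k,t}\le1+\varepsilon .$$
It then keeps at most $m$ of these pairs and discards the others permanently. Its estimate is
$$\mathcal L=\frac1K\sum_{k=1}^K\Bigg[\frac1b\sum_{t\in\mathcal D^{(k)}}\hat e_t+\sum_t\alpha_{k,t}\delta_t\Bigg]. \tag{2}$$

Decisions may use $\hat p$, all identities and clicks seen so far, and independent randomness. They may not use labels or errors, so the same weights serve every candidate CVR model. The limit $m$ counts replayable pairs, and numerical bookkeeping is unrestricted.

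The correction in each batch is at most $(1+\varepsilon)M$ in absolute value. Estimator (1) is a $(0,0)$-replay scheme.

## 3 Method

We first explain why memory is needed. We then construct QDR, derive its bias and variance, and prove a matching lower bound.

### 3.1 Motivation

Let $\hat p=p$ be constant and let $\delta\equiv M$. A batch contains a click with probability at most $bp$. Every $(0,\varepsilon)$-replay scheme therefore has bias at least
$$M\big(1-(1+\varepsilon)bp\big),$$
however large $N$ is. No reweighting within batches can repair this.

With memory, a weight $1/p$ can be paid out over $1/p$ steps. However, credit then arrives on average exactly as fast as it is paid. An uncontrolled queue repeatedly overflows or runs empty. The gains must steer it away from both boundaries while staying close to one, since their fluctuations add variance.

### 3.2 QDR Estimator

**Constants.** Put
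$$H=\lfloor m^{1/3}\rfloor,\quad J=\lfloor m/H\rfloor,\quad \vartheta=\frac{\pi}{J+2},\quad a_j=\sin^2((j+1)\vartheta)\quad(0\le j\le J).$$
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and set
$$\tau=\min\{k\ge1:U_1+\dots+U_k\ge H-1\}.$$
For $k\ge1$ we have $\mathbb P(\tau>k)\le(H-1)^k/k!$. Hence $g\mapsto\mathbb Eg^\tau$ is an increasing bijection of $(0,\infty)$. For $1\le j\le J$, define $g_j$ and $q_j$ by
$$\mathbb Eg_j^\tau=\frac{a_j}{a_{j-1}},\qquad q_j=a_{j-1}\mathbb E\sum_{k=0}^{\tau-1}g_j^k,\qquad\text{so that}\quad q_j(g_j-1)=a_j-a_{j-1}. \tag{3}$$
Finally, set
$$Q=a_J+\sum_jq_j,\qquad \nu_0=\frac{a_0}Q,\qquad \chi=\frac{a_J+\sum_jq_j(g_j-1)^2}{Q},$$
$$\varepsilon_m=\frac{2\nu_0}{1-\nu_0},\qquad \gamma_m=\big(\sqrt\chi+\varepsilon_m\max_jg_j\big)^2 .$$
All these numbers depend only on $m$. Since $q_1\ge a_0=a_J$, we have $\nu_0\le1/2$.

**The ledger.** The gains are generated by an auxiliary set that we call the ledger. A *position* is either an idle symbol $\circ$ or a triple $(j,\ell,x)$ with $1\le j\le J$, $0\le\ell<H$, and real $x\ge0$. We call the integer $j$ its *tier* and the integer pair $(j,\ell)$ its *level*. There are $JH\le m$ levels. Positions are ordered lexicographically, with $\circ$ lowest.

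The ledger consists of finitely many intervals on each level. An interval in tier $j$ has mass $g_j$ times its length. For $x'\ge0$, define
$$z\oplus x'=\begin{cases}(1,0,x'),&z=\circ,\\ (j,\ell+\mathbf 1\{x'<x\},x'),&z=(j,\ell,x),\ \ell<H-1,\\ (j+1,0,x'),&z=(j,H-1,x),\ j<J.\end{cases}$$
In these cases, the *gain* $g(z)$ is $g_{j'}$, where $j'$ is the tier of $z\oplus x'$. On the last level $(J,H-1)$, set $g(z)=0$.

**Algorithm 1: The QDR weights.** Start with an empty memory, an empty ledger, zero weights, and $\Delta_0=0$. For $t=1,\dots,N$, let $k$ be the batch containing $t$ and do the following.

1. *Pay.* Pay one unit of stored credit, or all of it if there is less, exhausting the smallest credits first. If pair $t'$ receives an amount $a$, add $c_{t'}a/b$ to $\alpha_{k,t'}$. Discard pairs with no credit left.
2. *Draw a gain.* Remove the highest unit of mass from the ledger, assigning any shortfall to $\circ$. Draw $Z_t$ from this unit mass and set $G_t=g(Z_t)$.
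3. *Normalize.* Set $\hat\mu_t=(1+\sum_{t'<t}o_{t'}/\hat p_{t'})/t$. Set $c_t=1+\varepsilon_m$ if $\Delta_{t-1}<0$, and $c_t=1$ otherwise.
4. *Read pair $t$.* Set $s_t=o_t/(\hat\mu_t\hat p_t)$. If $G_ts_t>0$, store the pair with credit $G_ts_t$ and add $\{Z_t\oplus x:0\le x<s_t\}$ to the ledger.
5. *Update.* Set $W_t=c_tG_ts_t$ and $\Delta_t=\Delta_{t-1}+W_t-1$.

The estimator $\mathcal L_{QDR}$ is (2) with these weights.

Several ingredients are classical. Paying the smallest credit first is the shortest-remaining-processing-time rule [18]. The comparison in $\oplus$ is modeled on Pechinkin's invariant queue [15]. The profile $a_j$ follows the squared-cosine density, which minimizes Fisher information on an interval; see [5].

### 3.3 Theoretical Analysis

Four lemmas prepare the bias and variance theorems. The first shows that the ledger controls the real memory.

**Lemma 3.1 (Memory and Batch Weights).** *For all propensity scores, QDR is an $(m,\varepsilon_m)$-replay scheme.*

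*Proof.* A batch pays at most $b$ units of credit, so its weights total at most $1+\varepsilon_m$. No step uses labels or errors.

For the memory bound, we show by induction that the vector of stored credits majorizes the vector of level masses. This means that, after padding with zeros, the totals agree and the $n$ largest credits sum to at least the $n$ largest masses, for every $n$.

Steps 1 and 2 reduce the two totals equally. The sum of the $n$ largest credits becomes the minimum of its old value and the new total. The corresponding sum of masses is at most its own old value and at most the new total. Majorization is thus preserved.

After step 2, no ledger mass lies above $Z_t$. The inserted set therefore overlaps the ledger only in a null set. If it lies entirely on an empty level, the same entry $G_ts_t$ is appended to both vectors, which preserves majorization.

The remaining case is $Z_t=(j,\ell,x)$ with $\ell<H-1$ and $s_t>x$. Here level $(j,\ell)$ has mass $a\le g_jx$, and the next level is empty. Their new masses are $a+g_j(s_t-x)$ and $g_jx$. Both lie between $a$ and $g_js_t$, and their sum is $a+g_js_t$. The new mass vector is therefore majorized by the old one with $g_js_t$ appended. This completes the induction.

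There are at most $m$ positive level masses. Hence the $m$ largest credits account for the whole total. □

**Lemma 3.2 (Size of the Constants).** *We have $\varepsilon_m=O(m^{-7/3})$ and $\gamma_m\le\pi^2/m^2+O(m^{-7/3})$, with absolute implied constants.*

*Proof.* We may assume that $m$ is large. Write $g_j=\lambda_j/(1-e^{-\lambda_j})$, where $\lambda_j=0$ corresponds to $g_j=1$. Then $g_je^{-\lambda_ju}$ is a probability density on $[0,1]$. The stopping time $\tau$ is almost surely finite when the $U_k$ have this density, so
$$\mathbb E\big[g_j^\tau e^{-\lambda_j(U_1+\dots+U_\tau)}\big]=1.$$
The stopped sum lies in $[H-1,H]$. Thus $\log(a_j/a_{j-1})$ lies between $\lambda_j(H-1)$ and $\lambda_jH$.

Put $\sigma_j=\sqrt{a_j}$ and $\sigma_{-1}=\sigma_{J+1}=0$. The identity $\sigma_{j-1}+\sigma_{j+1}=2\sigma_j\cos\vartheta$ gives $|\log(a_j/a_{j-1})|\le\log4$. Hence $\lambda_j=O(1/H)$ and
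$$g_j-1=(1+O(1/H))\frac{\log(a_j/a_{j-1})}{2H}.$$
The logarithmic mean is at least the geometric mean, so (3) yields
$$q_j\ge2H(1-O(1/H))\,\sigma_j\sigma_{j-1}. \tag{4}$$
If $a_j=a_{j-1}$, the same bound follows from $q_j=a_j\mathbb E\tau$ and Wald's identity.

Summing over $1\le j\le J$, we have
$$\sum\sigma_j\sigma_{j-1}=\frac{J+2}2\cos\vartheta,\qquad \sum(\sigma_j-\sigma_{j-1})^2\le\frac{J+2}2\vartheta^2,\qquad \sum\frac1{\sigma_j\sigma_{j-1}}=\frac{2\cot\vartheta}{\sin\vartheta}.$$
Since $|\sigma_j-\sigma_{j-1}|\le\vartheta$, it follows that
$$\sum\frac{(a_j-a_{j-1})^2}{\sigma_j\sigma_{j-1}}=\sum\Big[4(\sigma_j-\sigma_{j-1})^2+\frac{(\sigma_j-\sigma_{j-1})^4}{\sigma_j\sigma_{j-1}}\Big]\le2(J+2)\vartheta^2+O(\vartheta^2).$$
By (4), $Q\ge(1-O(1/H))H(J+2)$. Also $q_j(g_j-1)^2=(a_j-a_{j-1})^2/q_j$ and $a_0=a_J\le\vartheta^2$. Therefore
$$\chi\le\frac{\vartheta^2}{H^2}\Big(1+O\Big(\frac1H+\frac HJ\Big)\Big),\qquad \nu_0=O\Big(\frac{\vartheta^2}{HJ}\Big).$$
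The claims follow from $\vartheta/H\le\pi/m$, $H\asymp m^{1/3}$, $J\asymp m^{2/3}$, and $\max_jg_j=O(1)$. □

The next lemma explains why the variance coefficient is free of the propensity scores. Its proof uses the classical correspondence between descents and sums of uniform variables [19].

**Lemma 3.3 (Invariance of the Gain Distribution).** *Let $f$ be any probability density on $[0,\infty)$. For bounded measurable $\varphi$, set*
$$\mathcal K\varphi(z)=g(z)\int\varphi(z\oplus x)f(x)\,dx,$$
*with $\mathcal K\varphi=0$ on the last level. Then $\mathcal R=\sum_{k\ge0}\mathcal K^k$ is bounded in supremum norm by a constant depending only on $m$. Moreover, $\nu(\varphi)=\nu_0\mathcal R\varphi(\circ)$ defines a probability measure with*
$$\nu(g)=1-\nu_0,\qquad \nu\big((g-1)^2\big)=\chi .$$

*Proof.* Let $X_1,X_2,\dots$ be independent with density $f$ and distribution function $F$. Run the chain $z_k=z_{k-1}\oplus X_k$ until it reaches the last level. Then
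$$\mathcal K^k\varphi(z_0)=\mathbb E[g(z_0)\cdots g(z_{k-1})\varphi(z_k)],$$
where the integrand is zero after the chain stops.

Give $(j,\ell,x)$ the height $\ell+F(x)$. On entering a tier, the height is uniform on $[0,1]$. A further move within the tier almost surely raises it by $(F(X_k)-F(x))\bmod1$. This increment is uniform and independent of the past. After each move, $\ell$ is almost surely the integer part of the height.

Consequently, the numbers of moves into and within successive tiers are independent copies of $\tau$. From an arbitrary position, the number of moves left in its tier is stochastically at most $\tau$. Since $\tau$ has all exponential moments, $\mathcal R1$ is bounded in terms of $m$ alone.

Now start at $\circ$. By (3), the expected product of gains after completing $j-1$ tiers is $a_{j-1}/a_0$. The positions from which the moves of tier $j$ are made have gain $g_j$ and contribute $q_j/a_0$ to $\mathcal R1(\circ)$. The final position has gain zero and contributes $a_J/a_0$. Their $\nu$-masses are $q_j/Q$ and $a_J/Q$, which sum to one.

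This gives the formula for $\chi$. Finally, (3) gives $\sum_jq_jg_j=\sum_jq_j+a_J-a_0=Q-a_0$. □

For the rest of this subsection, $\|\cdot\|_r$ is the $L^r$ norm for $r\ge2$. The letter $C$ denotes a constant of the form $C(m,r)B^{c(r)}$, which may change between lines and never depends on $N$ or $b$.

Let $\mathbb E_t$ condition on everything before pair $t$ is read, including $Z_t$. Let $\langle\varphi\rangle_t$ be the average over the $n_t=N-t+1$ unread pairs. Set
$$y_t=\frac{o_t}{\mu\hat p_t}\in[0,B],\qquad \rho_t=\frac\mu{\hat\mu_t},\qquad \rho^*=\max\{1,\rho_1,\dots,\rho_N\},\qquad \Gamma_t=c_tG_t\rho_t .$$
Thus $s_t=\rho_ty_t$ and $W_t=\Gamma_ty_t$. The factor $\Gamma_t$ is known before pair $t$ is read.

We use two standard inequalities. For martingale differences $\xi_t$, Burkholder's inequality [6] and Minkowski's inequality give
$$\Big\|\sum\xi_t\Big\|_r\le C\Big(\sum\|\xi_t\|_r^2\Big)^{1/2}. \tag{5}$$
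Hoeffding's inequality [11] applies to a sum of $n$ terms that are independent or sampled without replacement, each in an interval of length $A$. The sum deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/(nA^2)}$. In particular,
$$\|\langle\varphi\rangle_t-\langle\varphi\rangle\|_r\le C\|\varphi\|_\infty n_t^{-1/2}. \tag{6}$$
Products of random variables are bounded by Hölder's inequality.

**Lemma 3.4 (Fluctuations of the Gains).** *For every $r\ge2$, every $t$, and every interval $I$ of $n$ consecutive steps:*

*(a) $\|\rho^*\|_r\le C$ and $\|\rho_t-1\|_r\le Ct^{-1/2}$, and the total stored credit never exceeds $C\rho^*$;*

*(b) $\|\Delta_t\|_r\le C$;*

*(c) $\|\sum_{t\in I}(\Gamma_t-1)\|_r\le C\sqrt n$;*

*(d) $\sum_{t=1}^N\mathbb E(\Gamma_t-1)^2\le\gamma_mN+C\sqrt N$.*

*Proof.* *Part (a).* We have
$$\rho_t=\frac{t}{1/\mu+\sum_{t'<t}y_{t'}}\le Bt.$$
Apply Hoeffding's inequality to the order, and then to the clicks given the order. This gives
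$$\mathbb P\Big(\Big|\sum_{t'\le n}y_{t'}-n\Big|\ge x\Big)\le4e^{-x^2/(2nB^2)}. \tag{7}$$
Hence $\mathbb P(\rho_t>2)\le4e^{-t/(32B^2)}$, the bound being trivial for $t<4$. It follows that
$$\mathbb E(\rho^*)^r\le2^r+4\sum_t(Bt)^re^{-t/(32B^2)}\le C.$$
The second claim follows from (7) and $|\rho_t-1|\le\rho^*|1-1/\rho_t|$. Each ledger level lies in $[0,B\rho^*]$, and total credit equals total ledger mass. This proves the third claim.

*An occupation estimate.* Apply Lemma 3.3 to the probability density
$$f(x)=\big\langle p\,\mathbf 1\{1/(\mu\hat p)>x\}\big\rangle .$$
Put $f_t(x)=\mathbb E_t\mathbf 1\{s_t>x\}$ and $\eta_t=\int|f_t-f|$. Both are determined by the first $t-1$ steps. We have
$$\eta_t\le B|\rho_t-1|+\int_0^B\big|\langle p\,\mathbf 1\{1/(\mu\hat p)>x\}\rangle_t-f(x)\big|\,dx .$$
By (a) and (6), $\|\eta_t\|_r\le C(t^{-1/2}+n_t^{-1/2})$. Thus $\sum_{t\in I}\|\eta_t\|_r\le C\sqrt n$.

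For bounded $\varphi$, let $\psi=\mathcal R(\varphi-\nu(\varphi))$. Then
$$\psi(\circ)=0,\qquad \psi-\mathcal K\psi=\varphi-\nu(\varphi),\qquad \|\psi\|_\infty\le C\|\varphi\|_\infty .$$
Let $\Psi_t$ be the integral of $\psi$ against the ledger mass after step $t$. By (a), $|\Psi_t|\le C\|\varphi\|_\infty\rho^*$.

Condition on the first $t-1$ steps. The integral removed at step $t$ equals the conditional mean of $\psi(Z_t)$. The integral inserted has the same conditional mean as
$$g(Z_t)\int\psi(Z_t\oplus x)f_t(x)\,dx,$$
which is within $C\|\varphi\|_\infty\eta_t$ of $\mathcal K\psi(Z_t)$. Hence the conditional mean of
$$\varphi(Z_t)-\nu(\varphi)+\Psi_t-\Psi_{t-1}$$
is at most $C\|\varphi\|_\infty\eta_t$ in absolute value. Summing over $I$, telescoping $\Psi_t$, and applying (5) to the centered terms gives
$$\Big\|\sum_{t\in I}\big(\varphi(Z_t)-\nu(\varphi)\big)\Big\|_r\le C\|\varphi\|_\infty\sqrt n. \tag{8}$$

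*Part (b).* Put $\xi_t=G_ts_t-(1-\nu_0)$. Then
$$\xi_t=(G_t-\nu(g))+G_t(s_t-\mathbb E_ts_t)+G_t(\mathbb E_ts_t-1),\qquad |\mathbb E_ts_t-1|\le\eta_t .$$
By (5) and (8), $\|\sum_{t\in I}\xi_t\|_r\le C\sqrt n$. The choice of $\varepsilon_m$ gives
$$\Delta_t-\Delta_{t-1}=\begin{cases}\xi_t-\nu_0,&\Delta_{t-1}\ge0,\\(1+\varepsilon_m)\xi_t+\nu_0,&\Delta_{t-1}<0.\end{cases}$$
Fix $t\ge1$. For $1\le n\le t$, let
$$X_n=1+|W_{t-n+1}-1|+(1+\varepsilon_m)\Big|\sum_{t'=t-n+2}^t\xi_{t'}\Big| .$$
Then $\|X_n\|_r\le C\sqrt n$ for every $r$.

Take the largest $n\le t$ for which $\Delta_{t-n+1},\dots,\Delta_t$ are all negative or all nonnegative. This run begins with a sign change or from $\Delta_0=0$, so $|\Delta_{t-n+1}|\le|W_{t-n+1}-1|$. Summing the remaining increments gives $|\Delta_t|+\nu_0n\le X_n$. Therefore
$$\mathbb E|\Delta_t|^r\le\sum_{n=1}^t\frac{\mathbb EX_n^{2r+4}}{(\nu_0n)^{r+4}}\le C\sum_{n\ge1}n^{-2}.$$

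*Part (c).* Write
$$\Gamma_t-1=(\Delta_t-\Delta_{t-1})-\Gamma_t(y_t-\mathbb E_ty_t)-\Gamma_t(\mathbb E_ty_t-1).$$
Since $0\le\Gamma_t\le C\rho^*$, the three sums are bounded by (b), (5), and (6), respectively.

*Part (d).* Take $\varphi=(|g-1|+\varepsilon_mg)^2$. Lemma 3.3 and Minkowski's inequality give $\nu(\varphi)\le\gamma_m$. Also
$$(\Gamma_t-1)^2\le\varphi(Z_t)+C\rho^*|\rho_t-1|.$$
Now sum over $t$ and use (8) and (a). □

We can now derive the bias.

**Theorem 3.5 (Bias of the QDR Estimator).** *In the setting of Section 2.1, for all $b,m\ge1$, QDR is an $(m,\varepsilon_m)$-replay scheme with $\varepsilon_m=O(m^{-7/3})$, and*
$$\big|\mathbb E\mathcal L_{QDR}-\mathcal L_{ideal}-\beta\big|\le CM\frac{\log N}N .$$
*Here $C\le C(m)B^c$ for an absolute constant $c$.*

*Proof.* The first statement follows from Lemmas 3.1 and 3.2.

Put $v=ph/(\mu\hat p)$ and $\bar v_t=\langle v\rangle_t=\mathbb E_t[y_th_t]$. Note that $\langle v\rangle=0$. Pair $t$ receives total weight $W_t/N$ in (2), less any part still unpaid at the end. Hence
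$$N(\mathcal L_{QDR}-\mathcal L_{ideal}-\beta)=T_0+T_1+T_2+T_3, \tag{9}$$
where
$$T_0=\sum_ty_th_t,\qquad T_1=\sum_t(\Gamma_t-1)(y_th_t-\bar v_t),\qquad T_2=\sum_t(\Gamma_t-1)\bar v_t,$$
$$T_3=\bar\delta\Delta_N-\sum_tc_t\delta_t\cdot(\text{unpaid credit of pair }t).$$
We have $\mathbb ET_0=N\langle v\rangle=0$. Also $\mathbb ET_1=0$, since its terms are martingale differences. Lemma 3.4(a) and (b) give $\|T_3\|_r\le CM$.

To bound $T_2$, split the steps into the $O(\log N)$ intervals $\{t:2^k\le n_t<2^{k+1}\}$. On one such interval $[t_0,t_1]$, put $A_t=\sum_{t'=t_0}^t(\Gamma_{t'}-1)$. Summation by parts gives
$$\sum_{t=t_0}^{t_1}(\Gamma_t-1)\bar v_t=A_{t_1}\bar v_{t_1}-\sum_{t=t_0}^{t_1-1}A_t\frac{\bar v_t-v_t}{N-t}.$$
For every $r$, Lemma 3.4(c) gives $\|A_t\|_r\le C2^{k/2}$, and (6) gives $\|\bar v_{t_1}\|_r\le CM2^{-k/2}$. The first term therefore has norm at most $CM$.

The last sum consists of at most $2^k$ martingale differences, each of norm at most $CM2^{-k/2}$. By (5), its norm is also at most $CM$. Thus
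$$\|T_2+T_3\|_r\le CM\log N. \tag{10}$$
Taking expectations in (9) completes the proof. □

The same decomposition yields the variance.

**Theorem 3.6 (Variance of the QDR Estimator).** *In the setting of Section 2.1, for all $b,m\ge1$,*
$$\operatorname{Var}(\mathcal L_{QDR})\le\mathbb E(\mathcal L_{QDR}-\mathcal L_{ideal}-\beta)^2\le\frac{V+\gamma_mS}N+CM^2\frac{\log N}{N^{3/2}} .$$
*Here $\gamma_m\le\pi^2/m^2+O(m^{-7/3})$ depends only on $m$, and $C\le C(m)B^c$ for an absolute constant $c$.*

*Proof.* Independence of the clicks gives $\mathbb ET_0^2=NV$. Let $V_t$ and $S_t$ be the averages over unread pairs of the terms defining $V$ and $S$. By (6), they are within $CM^2n_t^{-1/2}$ of $V$ and $S$ in every $L^r$.

Orthogonality of martingale differences and Lemma 3.4(d) give
$$\mathbb ET_1^2\le\sum_t\mathbb E[(\Gamma_t-1)^2S_t]\le N\gamma_mS+CM^2\sqrt N .$$

For the cross term, write $T_0=\sum_t\zeta_t$ with $\zeta_t=y_th_t-v_t$. Given the past and the identity of pair $t$, the variable $\zeta_t$ has mean zero. Hence $\mathbb E_t[\zeta_t(y_th_t-\bar v_t)]=\mathbb E_t\zeta_t^2=V_t$. Therefore
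$$\mathbb E[T_0T_1]=V\,\mathbb E\sum_t(\Gamma_t-1)+\sum_t\mathbb E[(\Gamma_t-1)(V_t-V)].$$
By Lemma 3.4(c) and (6), this is at most $CM^2\sqrt N$ in absolute value.

We conclude that
$$\mathbb E(T_0+T_1)^2\le N(V+\gamma_mS)+CM^2\sqrt N\le CM^2N.$$
The result follows from (9), (10), the Cauchy–Schwarz inequality, and Lemma 3.2. □

*Remark.* We have
$$\beta=\Big\langle\Big(\frac p{\mu\hat p}-1\Big)\big(\delta-\langle\delta\rangle\big)\Big\rangle .$$
Thus $\beta=0$ if $\hat p$ is proportional to $p$ or if $e-\hat e$ is constant. If $\hat e=e$, then $\mathcal L_{QDR}=\mathcal L_{ideal}$ exactly. For fixed $m$ and bounded $B$, QDR is therefore asymptotically doubly robust as $N\to\infty$ at every fixed batch size, including $b=1$.

**Corollary 3.7 (Generalization Error Bound).** *Let $\Theta$ be a finite class of models, each with fixed imputed errors and residuals bounded by $M$. Fix $r\ge2$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every $\theta\in\Theta$ satisfies*
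$$|\mathcal L_{QDR}(\theta)-\mathcal L_{ideal}(\theta)|\le\min\Big\{(2+\varepsilon_m)M,\ |\beta(\theta)|+CM\frac{(|\Theta|/\eta)^{1/r}}{\sqrt N}\Big\},$$
*where $C$ depends only on $m$, $r$, and $B$.*

*Proof.* The first bound follows from Lemma 3.1. By (5) and (10), the right side of (9) has $L^r$ norm at most $CM\sqrt N$. Markov's inequality and a union bound give the second. □

### 3.4 Minimax Optimality

We now show that the constant $\pi^2$ cannot be lowered. The hard instance has equal, known, small propensity scores. The proof adapts the verification argument for Brownian drift control on an interval [4]. The additional difficulty is that a scheme may settle the weight of a click long after it arrives.

**Theorem 3.8 (Lower Bound for Replay Schemes).** *For every $\kappa\in(0,\pi)$, there are $m_0$ and $c_0>0$ with the following property. Fix $m\ge m_0$, $0\le\varepsilon\le c_0/m$, $b\ge1$, and $0<p\le1/(bm)$. Let all true and learned propensity scores equal $p$. Then every sequence of $(m,\varepsilon)$-replay schemes satisfies*
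$$\liminf_{N\to\infty}\ N\sup_{|\delta|\le M}\mathbb E(\mathcal L-\mathcal L_{ideal})^2\ge\frac{M^2}p\Big(1-p+\frac{\kappa^2}{m^2}\Big).$$

*Proof.* Take $M=1$. We may restrict attention to a subsequence on which the scaled risk is bounded.

*Step 1: Reduction to the weights.* Put $x_t(k)=pb\sum_{k'\le k}\alpha_{k',t}$ and $\omega_t=x_t(K)$. Then
$$\mathcal L-\mathcal L_{ideal}=\frac1N\sum_t\Big(\frac{\omega_t}p-1\Big)\delta_t .$$
The choice $\delta\equiv1$ shows that
$$\mathbb E\sum_t\omega_t=pN+o(N). \tag{11}$$
Now average over independent uniform signs $\delta_{u,i}$, on which the weights do not depend. Unclicked pairs have $\omega_t=0$. With $\mathcal E=\mathbb E\sum_to_t(\omega_t-1)^2$, equation (11) gives
$$N\sup_\delta\mathbb E(\mathcal L-\mathcal L_{ideal})^2\ge\frac1N\mathbb E\sum_t\Big(\frac{\omega_t}p-1\Big)^2=\frac{1-p}p+\frac{\mathcal E}{p^2N}+o(1). \tag{12}$$
It remains to prove $\mathcal E\ge\kappa^2pN/m^2-o(N)$.

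*Step 2: A process confined to $[0,m]$.* For a clicked pair $t$, define a correction $R_t(k)$ after batch $k$. It is zero before the pair arrives, $(x_t(k)-1)_+$ while the pair is stored, and $\omega_t-1$ once the pair is discarded. This sequence is monotone in $k$, with total variation at most $|\omega_t-1|$. Moreover,
$$\sum_{t\text{ clicked and read}}\big(1-x_t(k)+R_t(k)\big)=\sum_{t\text{ stored}}(1-x_t(k))_+\in[0,m]. \tag{13}$$

Group the batches into windows of equal length, so that the expected number $T$ of clicks per window lies in $[m^{3/2},m^{3/2}+1]$. This is possible because $bp\le1$. There are $\lfloor pN/T\rfloor$ complete windows.

Let $Y_i$ be the value of (13) after window $i$, with $Y_0=0$. Let $A_i$ be the number of clicks in window $i$. Let $u_i$ be the increase of $\sum_tR_t$ over the window, and let $d_i$ be $T$ minus the increase of $\sum_tx_t$. Then
$$Y_i=X_i+u_i+d_i,\qquad X_i:=Y_{i-1}+A_i-T .$$
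At most $A_i+m$ corrections change in window $i$. The Cauchy–Schwarz inequality and the total variation bound give
$$\sum_i\mathbb E\frac{u_i^2}{A_i+m}\le\mathcal E. \tag{14}$$
The batch constraint gives $d_i\ge-\varepsilon T$, so $|d_i|\le d_i+2\varepsilon T$. By (11),
$$\sum_i\mathbb E|d_i|\le2\varepsilon pN+o(N). \tag{15}$$

*Step 3: A convex potential.* Fix $\kappa_1\in(\kappa,\pi)$. In this step, $C$ depends only on $\kappa_1$. On $[0,1]$, let
$$\phi(s)=-2\log\cos\big(\kappa_1(s-\tfrac12)\big),\qquad\text{so that}\quad \tfrac12\phi''-\tfrac14(\phi')^2=\kappa_1^2 .$$
Multiply $\phi''$ by a smooth nonnegative cutoff that equals one on $[0,1]$ and vanishes before the poles. Integrating twice extends $\phi$ to a convex function on $\mathbb R$ with three bounded derivatives. Put $\Phi(y)=\phi(y/m)$.

Convexity and the inequality $2|xy|\le x^2+y^2$ give
$$\Phi(Y_i)\ge\Phi(X_i)-\frac{A_i+m}4\Phi'(X_i)^2-\frac{u_i^2}{A_i+m}-\frac Cm|d_i|. \tag{16}$$
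The binomial variable $A_i$ is independent of $Y_{i-1}$. It has mean $T$ and variance $T(1-p)$, and $\mathbb E|A_i-T|^3\le CT^{3/2}$. Conditionally on $Y_{i-1}=y$, Taylor's theorem gives
$$\mathbb E\Phi(X_i)\ge\Phi(y)+\frac T2\Phi''(y)-C\frac{Tp}{m^2}-C\frac{T^{3/2}}{m^3}.$$
The function $(\Phi')^2$ is bounded by $C/m^2$ and has Lipschitz constant at most $C/m^3$. Under the same conditioning,
$$\mathbb E[(A_i+m)\Phi'(X_i)^2]\le T\Phi'(y)^2+C\frac{T^{3/2}}{m^3}+C\frac{m+\sqrt T}{m^2}.$$
Each error term is at most $Cm^{-1/4}T/m^2$. Since $y\in[0,m]$, substitution in (16) yields
$$\mathbb E\frac{u_i^2}{A_i+m}+\mathbb E[\Phi(Y_i)-\Phi(Y_{i-1})]+\frac Cm\mathbb E|d_i|\ge\frac T{m^2}\big(\kappa_1^2-Cm^{-1/4}\big).$$
Sum over the windows. The potential telescopes and is bounded on $[0,m]$. By (14) and (15),
$$\mathcal E\ge\frac{pN}{m^2}\big(\kappa_1^2-Cm^{-1/4}-Cm\varepsilon\big)-o(N).$$
Choosing $m_0$ large and $c_0$ small completes the proof. □

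To combine the two bounds, call $\gamma\ge0$ *achievable* if some family of $(m,\varepsilon)$-replay schemes with batch size $b$ satisfies, for every $p_0\in(0,1]$,
$$\limsup_{N\to\infty}\ \sup_{\hat p=p\ge p_0,\ |\delta|\le1}\Big\{N\,\mathbb E(\mathcal L-\mathcal L_{ideal})^2-V-\gamma S\Big\}\le0 .$$
The supremum includes unequal propensity scores. Let $\gamma^*(b,m,\varepsilon)$ be the infimum of the achievable values.

**Corollary 3.9 (Sharp Cost of Memory).** *If $\varepsilon_m\le\varepsilon'_m=o(1/m)$, then, uniformly in $b\ge1$,*
$$\lim_{m\to\infty}m^2\gamma^*(b,m,\varepsilon'_m)=\pi^2 .$$

*Proof.* If $\hat p=p\ge p_0$, then $\beta=0$ and $B\le1/p_0$. Theorem 3.6 therefore shows that $\gamma_m$ is achievable.

For constant $p$ and $|\delta|\le1$, we have $\langle h^2\rangle\le1$, so $V+\gamma S\le(1-p+\gamma)/p$. Fix $\kappa<\pi$ and take $p=1/(bm)$. Theorem 3.8 forces $\gamma\ge\kappa^2/m^2$ once $m$ exceeds a threshold that does not depend on $b$. □

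### 3.5 Comparison with BADR and BR-SNIS

Estimator (1) has weights that total exactly one in every batch containing a click. QDR relaxes this to a total of at most $1+\varepsilon_m$ and stores $m$ pairs. In return, its bias remainder vanishes with $N$ at fixed $b$. Taking $m=b$ at most doubles the number of pairs held at once, and gives the excess variance coefficient $\gamma_b\le\pi^2/b^2+O(b^{-7/3})$.

BR-SNIS [7] pools one retained observation with each new batch, self-normalizes, and resamples the observation to retain. For independent draws with bounded weights, its bias decays exponentially in a burn-in period. We do not claim such a rate for QDR. Its mean squared error bound has a relative second-order term $O(b^{-1/2})$, with a constant that grows with the largest weight.

This dependence reflects a real loss under sparse clicks. Take equal propensity scores and $b=1$. A new click is retained with probability $1/2$, and it is then held for a geometric time with mean $2/p$. As $p\to0$, the second moment of its scaled weight $\omega_t$ tends to $4$. In the random-sign instance of (12), the long-run scaled risk is thus asymptotic to $4M^2/p$. Splitting the stream among $m$ independent copies leaves this value unchanged. For QDR, the corresponding value is at most $(1+\gamma_m)M^2/p$.

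## 4 Related Work

We review the three lines of research closest to this article.

### 4.1 Debiasing in Recommendation

Self-normalization was brought to counterfactual learning in [20], and joint DR learning for recommendation was developed in [21]. Later methods reduce sensitivity to small propensity scores through the imputation loss [9], a stabilization constraint [13], or transformed propensity scores [10]. BADR [14] makes the influence of each batch the object of design, and it is the starting point of this article. Aronow and Lopatto [3] determine the minimax unbiased estimator for finite populations with bounded outcomes, with no constraint on batches or memory.

### 4.2 Bias Reduction for Self-Normalized Weights

Finite-sample bias bounds of order $1/b$ for self-normalized importance sampling are given in [1]. BR-SNIS [7] builds on iterated importance resampling, whose variance is studied in [12]. Deligiannidis et al. [8] analyze coupled estimators that are exactly unbiased under moment conditions on the weights. These use a random number of batches and signed corrections.

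Replacing a large weight by repeated use of an observation is also an established idea. Importance resampling [17] draws from a sliding buffer in proportion to the weights. The importance Markov chain [2] replicates each draw a random number of times, so its input and output rates need not match. In our setting both rates are fixed, and Corollary 3.9 gives the asymptotic cost of that requirement.

### 4.3 Queueing and Control

Pechinkin [15] studied a continuous-time discipline that compares each arrival with the job in service. Its stationary queue length depends on the job sizes only through the load. The direct discrete-time analogue loses this invariance [16]. Our ledger recovers the invariance we need by drawing a position from the whole unit of mass just served. Lemma 3.1 then transfers the memory bound to the real queue, in the spirit of Schrage's optimality theorem [18]. Ata, Harrison, and Shepp [4] solve average-cost drift control for Brownian motion on an interval, the continuous counterpart of the problem in Theorem 3.8.

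## 5 Conclusion

We studied DR estimation with bounded weights in every batch. For randomly ordered data with independent clicks, fixed learned models, and bounded residuals, QDR reduces the bias remainder of batch normalization from $O(1/b)$ to $O(N^{-1}\log N)$. With $m$ stored clicks, its excess variance coefficient is at most $(\pi^2+o(1))/m^2$ for all propensity scores. The constant $\pi^2$ is minimax optimal among replay schemes whose batch weights total at most $1+o(1/m)$.

Our theorems concern estimation of the loss of fixed models. Convergence of joint training, where the models change while clicks wait in memory, remains open. So does the best dependence of the lower-order terms on $m$ and $B$.
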